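\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decoupled Proximal Gradient Descent with Centroid Acceleration:\\ Optimal Rates under Unknown Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decoupled distributed optimization, the workers evaluate proximal operators and the server only adds vectors. We determine how many gradients must pass through such a server. Let the smooth part of a convex composite objective have curvature bounded by an \emph{unknown} matrix $H$. We give a method with error $O(\tr(H)R^2/T^3)$ after $T$ gradients, where $R$ bounds the distance to a solution. No continuity of the Hessian is assumed. For every $H$, the method is optimal up to a constant factor among deterministic methods, including those that know $H$. For regularized linear prediction with per-sample condition number $\kappa$, it takes $O(\kappa^{1/3}\log(1/\varepsilon))$ rounds, where Nesterov's method takes $O(\kappa^{1/2}\log(1/\varepsilon))$. With $K$ workers and $\kappa\gtrsim K$, reducing the error by a constant factor takes $\Theta(\min\{\sqrt{K\kappa},K\kappa^{1/3}\})$ gradient messages. Thus variance reduction across workers loses its worst-case advantage at $\kappa\approx K^3$.
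\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the smooth convex losses $f_i$ are divided evenly, but otherwise arbitrarily, among $K$ workers. The regularizer $h$ is convex. In ridge regression, Lasso, elastic net and logistic regression, $f_i(x)=\phi_i(a_i^\top x)$ for a scalar loss $\phi_i$ with $\beta$-Lipschitz derivative. We call this \emph{linear prediction}, and we put any ridge term in $h$. If $\beta\|a_i\|^2\le L$ and $h$ is $\mu$-strongly convex, the per-sample condition number is $\kappa=L/\mu$.

Accelerated proximal gradient descent \cite{nesterov,fista} halves the error with $O(\sqrt\kappa)$ full gradients. Variance reduction \cite{svrg,proxsvrg} in its accelerated form \cite{katyusha}, applied to the $K$ local objectives, does so with $O(K+\sqrt{K\kappa})$ local gradients. Both bounds are tight for general smooth local objectives \cite{ny,as,ws}. Li et al.\ \cite{li} moved the proximal operator to the workers, leaving only additions to the server. Huo, Gu and Huang \cite{huo} combined this design with variance reduction. After decoupling, the shared cost is the number of gradient messages and of rounds in which they are added. We ask how small these can be for the problems that motivate the design.

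Those problems have a property that the general bounds ignore. The curvature of $f$ is everywhere at most $H=\frac\beta n\sum_i a_ia_i^\top$, and $L$ bounds the \emph{trace} of $H$. So only a few directions can be stiff. For quadratics, conjugate gradients exploit this \cite{al}, and Liu et al.\ \cite{liu} obtained $\tilde O(\kappa^{1/3})$ gradients for linear regression. Their nonquadratic results assume a Lipschitz Hessian, as does the $\tilde O(\sqrt d/T^{2.5})$ quasi-Newton rate of Jiang and Mokhtari \cite{jm}. Jin et al.\ \cite{jin} save full gradients by reusing sampled component functions, which needs more access than aggregated gradients provide.

A second line of work concerns a feasible set whose shape differs from the smoothness norm \cite{guzman}. Ouyang \cite{ouyang} proved an $O(1/T^3)$ rate for quadratics on the $\ell_1$ ball. Loginov et al.\ \cite{loginov} treat general smooth convex functions there, using an accelerated level method centered at Steiner points. These are the closest results. If $H$ is given, a change of variables puts our problem in their setting, with an ellipsoid as the feasible set. Here $H$ is not given. It cannot in general be recovered from gradients either, since the Hessian may jump between any matrices below $H$.

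We show that this ignorance costs only a constant factor. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, write $\log_+s=\log\max\{s,1\}$, and define
\begin{equation}\label{NH}
N_H(\tau)=\min\Big\{T\in\{1,2,\dots\}:\ \sum_i\log_+\frac{\lambda_i}{\tau T^2}\le T\Big\}.
\end{equation}
Our method reaches error $\varepsilon$ with $O(N_H(\varepsilon/R^2))$ gradients, without access to $H$ (Theorem~\ref{main} and Corollary~\ref{cor}). For every $H$, no deterministic method does better, even if it knows $H$ (Theorem~\ref{lowerH}). There are no logarithmic gaps between the two bounds. For linear prediction the method halves the error in $O(\kappa^{1/3})$ rounds. We also prove matching lower bounds on rounds and messages for randomized distributed methods (Theorem~\ref{lowerK}).

\section{Traditional Accelerated Proximal Gradient Descent}
We write $\|v\|_Q^2=v^\top Qv$ and $\Prox_{\eta,h}(x)=\arg\min_y\{h(y)+\frac1{2\eta}\|y-x\|^2\}$. The traditional method keeps an approximate solution $y$, a center $z$ and a weight $A$. For a step $\alpha>0$ it computes
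\[
x=\frac{Ay+\alpha z}{A+\alpha},\qquad u=\Prox_{\eta,h}(x-\eta\nabla f(x)),\qquad G=\frac{x-u}\eta,
\]
and then sets $y\leftarrow u$, $z\leftarrow z-\alpha G$ and $A\leftarrow A+\alpha$. Its analysis requires $\eta\le1/\lambda_1$ and $\alpha^2\le\eta(A+\alpha)$. One stiff direction therefore limits the step in every direction.

The update of $z$ has another description. Multiplying the density of $\mathcal N(z,I)$ by $e^{-\alpha\ip Gp}$ gives, after normalization, $\mathcal N(z-\alpha G,I)$. This is the exponential weights view of gradient descent \cite{ew}. The covariance never changes, so the method learns nothing about the geometry. We will allow any log-concave density, and let it become narrow in the stiff directions.

\section{Decoupled Proximal Gradient Descent with Centroid Acceleration}
The method takes a starting point $x_0$, a radius $R$, an integer $T\ge1$, a curvature level $\lambda>0$ and a cap $\Lambda\in[1,\infty]$. We state it in normalized units: $f$ and $h$ are replaced by
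\begin{equation}\label{scale}
\frac{T}{\lambda R^2}\,f\Big(x_0+\frac R{\sqrt T}\,x\Big)\quad\text{and}\quad\frac{T}{\lambda R^2}\,h\Big(x_0+\frac R{\sqrt T}\,x\Big).
\end{equation}
The weights are $A_j=j^2/10^5$. The state consists of a counter $j$, a point $y$, a matrix $0\prec S\preceq I$ and a log-concave probability density $\pi$. If $\pi$ has mean $m$ and covariance $\Sigma$, the method may use any estimates $z,\hat\Sigma$ with
\begin{equation}\label{moments}
\|z-m\|_{\Sigma^{-1}}\le\tfrac1{40},\qquad\Sigma\preceq\hat\Sigma\preceq4\Sigma.
\end{equation}
Its proximal step at $x$, in a metric $Q$, finds $u$ and $s\in\partial h(u)$ such that
\begin{equation}\label{inexact}
G=\nabla f(x)+s\quad\text{satisfies}\quad\|G-9Q(x-u)\|_{Q^{-1}}\le\|x-u\|_Q.
\end{equation}
This is a relative error condition in the manner of \cite{ms}. Meeting it requires ordinary proximal operators of $h$ and no communication. Algorithms~\ref{worker} and~\ref{server} give the procedures. All workers keep identical copies of the state.

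\begin{algorithm}[ht]
\caption{Centroid acceleration (Worker $k$)}\label{worker}
\begin{algorithmic}
\STATE $j\leftarrow0$, $y\leftarrow0$, $S\leftarrow I$, $\pi\leftarrow\mathcal N(0,I)$.
\WHILE{$j<T$}
\STATE Compute $z,\hat\Sigma$ satisfying (\ref{moments}).
\STATE $\alpha\leftarrow A_{j+1}-A_j$, \ $x\leftarrow(A_jy+\alpha z)/A_{j+1}$, \ $Q\leftarrow(S+I/\Lambda)^{-1}$.
\STATE Send the local gradient sum at $x$ and receive $\nabla f(x)$.
\STATE Find $u$ and $G$ satisfying (\ref{inexact}).
\STATE Send the local gradient sum at $u$ and receive $\nabla f(u)$.
\STATE $w\leftarrow\nabla f(u)-\nabla f(x)$, \ $\gamma\leftarrow G^\top SG/20$, \ $\ell(p):=\alpha\ip G{p-z}$.
\IF{$\ip w{u-x}>3\|u-x\|_Q^2$}
\STATE \emph{Dilation:} $S\leftarrow S-Sww^\top S/(2w^\top Sw)$.
\ELSIF{$\alpha^2G^\top\hat\Sigma G\le1/4$}
\STATE \emph{Advance:} $y\leftarrow u$, $j\leftarrow j+1$; multiply $\pi$ by $e^{-\ell}$ and normalize.
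\ELSIF{$\ell(x)+A_j\gamma\ge1/100$}
\STATE \emph{Descent:} $y\leftarrow u$.
\ELSE
\STATE \emph{Cut:} multiply $\pi$ by $e^{-(100\ell-1)_+}$ and normalize.
\ENDIF
\ENDWHILE
\STATE Return $y$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Centroid acceleration (Server)}\label{server}
\begin{algorithmic}
\FOR{each round}
\STATE Add the $K$ local gradient sums, divide by $n$, and broadcast the result.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The dilation along a difference of gradients comes from Shor's $r$-algorithm \cite{shor}. The cut is a softened step of the center of gravity method \cite{levin,newman}. Bubeck and Lee \cite{politician} earlier combined cutting-plane centers with first-order methods. The new element here is a single potential function under which the costs of learning the geometry and of acceleration \emph{add}. Nesting one method inside the other would multiply them.

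With exact moments the method is deterministic. The density $\pi$ is explicit, and it is standard Gaussian orthogonally to the span of the past vectors $G$. Estimates satisfying (\ref{moments}) can therefore be obtained, with high probability, by polynomial-time log-concave sampling \cite{lv} in dimension $O(T)$, using a common random seed. The analysis holds for every run in which (\ref{moments}) is satisfied.

\section{Convergence Analysis}
We use three assumptions, stated in the original units.

\begin{assumption}\label{a1}
The function $f$ is convex and differentiable, and for some matrix $H\succeq0$,
\[
f(x)\le f(y)+\ip{\nabla f(y)}{x-y}+\tfrac12\|x-y\|_H^2\qquad\text{for all }x,y.
\]
\end{assumption}
\begin{assumption}\label{a2}
The function $h$ is proper, closed and convex.
\end{assumption}
\begin{assumption}\label{a3}
The function $P$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$.
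\end{assumption}

The parameters are required to satisfy
\begin{equation}\label{param}
\sum_i\log_+(\lambda_i/\lambda)\le T,\qquad\Lambda\ge\max\{1,\lambda_1/\lambda\}.
\end{equation}
The cap $\Lambda$ only limits the number of proximal evaluations, and $\Lambda=\infty$ is allowed. The next two lemmas assume these conditions and use the normalized units. The first bounds the cost of learning the metric.

\begin{lemma}\label{metric}
\begin{enumerate}
\item[(a)] There are at most $6T$ dilations. Each one decreases $S$ in the semidefinite order and halves $\det S$.
\item[(b)] In every iteration that is not a dilation,
\begin{equation}\label{key}
P(p)\ge P(u)+\ip G{p-x}+\gamma\qquad\text{for all }p.
\end{equation}
\item[(c)] Condition (\ref{inexact}) can be met with $O(\sqrt\chi\log(2\chi))$ evaluations of $\Prox_{\eta,h}$, where $\chi\le1+\Lambda$ is the condition number of $Q$.
\end{enumerate}
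\end{lemma}

By (a), $S$ has a final value $S_\infty$. Put $q=\mathcal N(x^*,S_\infty)$ and
\[
\Psi=A_j\big(P(y)-P(x^*)\big)+\KL(q\,\|\,\pi)\ \ge0,
\]
where the first term is zero when $j=0$. The distribution $q$ depends on the whole run. This causes no difficulty, because we fix the run before using it.

\begin{lemma}\label{potential}
Initially $\Psi\le3T$. A dilation leaves $\Psi$ unchanged, and an advance increases it by at most $2$. A descent or a cut decreases it by at least $1/100$.
\end{lemma}

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a3} and (\ref{param}), the method stops within $1014\,T$ rounds. In the original units, its output satisfies
\[
P(y)-P(x^*)\le5\cdot10^5\,\frac{\lambda R^2}{T^2}.
\]
Each worker evaluates $O(T\sqrt\Lambda\log(2\Lambda))$ proximal operators.
\end{theorem}

This is Nesterov's bound with $\lambda_1$ replaced by $\lambda$. An eigenvalue $\lambda_i>\lambda$ costs only $O(\log(\lambda_i/\lambda))$ rounds.

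\begin{corollary}\label{cor}
Under Assumptions \ref{a1}--\ref{a3}, the following hold.
\begin{enumerate}
\item[(a)] Error $\varepsilon$ is reached in $O(N_H(\varepsilon/R^2))$ rounds. If values of $P$ are also available, this needs no information about $H$ at all.
\item[(b)] If $\tr H\le L$, the error after $O(T)$ rounds is $O(LR^2/T^3)$.
\item[(c)] Suppose also that $P$ is $\mu$-strongly convex, $\kappa=L/\mu\ge2$, and $\Delta\ge P(x_0)-P(x^*)$ is given. For $\varepsilon\le1/2$, error $\varepsilon\Delta$ is reached in $O(\kappa^{1/3}\log(1/\varepsilon))$ rounds, with $O(\sqrt\kappa\log\kappa\log(1/\varepsilon))$ proximal evaluations per worker.
\end{enumerate}
\end{corollary}

Part (c) covers every smooth linear prediction problem with a strongly convex regularizer. Compared with the traditional bound, the number of rounds falls by a factor $\kappa^{1/6}$, while the number of proximal evaluations grows by at most a factor $\log\kappa$.

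\section{Lower Bounds}
We first show that (\ref{NH}) is the correct complexity for each individual matrix.

\begin{theorem}\label{lowerH}
Fix $H\succeq0$ and $R,\varepsilon>0$, and let $h=0$, $x_0=0$. Suppose a deterministic method, which may know $H$, finds an $\varepsilon$-optimal point of every $f$ satisfying Assumptions \ref{a1} and \ref{a3}. Then in the worst case it makes at least $N_H(\varepsilon/R^2)/14-1$ queries for the value and gradient of $f$.
\end{theorem}

Next we allow randomization and parallel queries. A \emph{message} is one worker's reply to one query point. It may contain the value and gradient there of every sample held by that worker. The method chooses the worker and the point, so variance reduction and the use of stale gradients are covered. A \emph{round} is a batch of queries chosen before any of their replies are seen.

As usual for lower bounds of this kind, we consider \emph{bounded} methods. This means that the number of queries, their norms and the norm of the output are bounded independently of the dimension. The bounds may otherwise be arbitrary.

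\begin{theorem}\label{lowerK}
Consider linear prediction with $L$-smooth samples, $h=\frac\mu2\|x\|^2$ and $\kappa=L/\mu$. Suppose a bounded randomized method returns, on every such problem and with probability at least $2/3$, a point with
\[
P(x)-P(x^*)\le\big(P(0)-P(x^*)\big)/20.
\]
Then in the worst case:
\begin{enumerate}
\item[(a)] it uses at least $\lfloor\kappa^{1/3}/4\rfloor$ rounds, for any number $K$ of workers;
\item[(b)] if $\kappa\ge2^{24}K$, it uses $\Omega(\min\{\sqrt{K\kappa},\,K\kappa^{1/3}\})$ messages.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor}(c) matches (a). For $\kappa\le K^3$, accelerated variance reduction \cite{katyusha} matches (b). For $\kappa\ge K^3$, our method matches (b), and it improves on the $\sqrt{K\kappa}$ bound by a factor $(\kappa/K^3)^{1/6}$.

\section{Conclusion}
We determined, up to constants, the deterministic gradient complexity of convex minimization under any curvature bound $H$, and showed that $H$ need not be known. For linear prediction with a server that only adds gradients, the optimal exponent of the condition number is $1/3$.

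The results concern gradient and communication counts. The method is synchronous, its constants are large, and its local computation is much heavier than a gradient step, so we make no claim about practical speed. Theorem~\ref{lowerK} treats a constant reduction of the error, and it does not cover protocols that transmit raw samples. We do not know whether the number of proximal evaluations can be reduced to $O(\kappa^{1/3})$ together with the number of gradients.

\appendix
\section{Proof of Lemma \ref{metric}}
After the scaling (\ref{scale}), Assumption~\ref{a1} holds with $H/\lambda$. Let $\bar H$ be obtained from $H/\lambda$ by raising all eigenvalues below $1$ to $1$. By (\ref{param}), $I\preceq\bar H\preceq\Lambda I$ and $\log\det\bar H\le T$. Write $v=u-x$. Since $f$ is convex and $1$-smooth in the norm $\|\cdot\|_{\bar H}$, its gradient is cocoercive:
\begin{equation}\label{coco}
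\ip wv\ge\|w\|_{\bar H^{-1}}^2\ge\|w\|^2/\Lambda.
\end{equation}

\paragraph{(a)} At a dilation, $\ip wv>3\|v\|_Q^2$. The Cauchy--Schwarz inequality then gives $\|w\|_{Q^{-1}}^2>3\ip wv$. Since $Q^{-1}=S+I/\Lambda$, (\ref{coco}) implies
\[
w^\top Sw>2\ip wv\ge2\|w\|_{\bar H^{-1}}^2.
\]
Put $b=w/\|w\|_S$, so that $b^\top Sb=1$ and $b^\top\bar H^{-1}b<1/2$. By the Sherman--Morrison formula, the dilation adds $bb^\top$ to $S^{-1}$. This doubles $\det S^{-1}$. After $r$ dilations,
\begin{align*}
r\log2&=\log\det\Big(I+\sum_{t\le r}b_tb_t^\top\Big)\le\log\det\Big(\bar H+\sum_{t\le r}b_tb_t^\top\Big)\\
&\le\log\det\bar H+\sum_{t\le r}b_t^\top\bar H^{-1}b_t\le T+r/2,
\end{align*}
where the second inequality is the concavity of $\log\det$. Hence $r\le T/(\log2-\frac12)\le6T$.

\paragraph{(b)} If there is no dilation, convexity gives
\[
f(u)-f(x)-\ip{\nabla f(x)}v\le\ip wv\le3\|v\|_Q^2.
\]
By (\ref{inexact}), $\ip G{x-u}\ge8\|v\|_Q^2$ and $\|G\|_{Q^{-1}}\le10\|v\|_Q$. Therefore
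\begin{align*}
P(p)&\ge f(x)+\ip{\nabla f(x)}{p-x}+h(u)+\ip s{p-u}\\
&\ge P(u)-3\|v\|_Q^2+\ip G{p-u}\\
&\ge P(u)+\ip G{p-x}+5\|v\|_Q^2.
\end{align*}
Finally, $5\|v\|_Q^2\ge\|G\|_{Q^{-1}}^2/20\ge\gamma$.

\paragraph{(c)} The eigenvalues of $Q^{-1}$ lie in $[1/\Lambda,1+1/\Lambda]$, so $\chi\le1+\Lambda$. Let $\varphi(p)=\ip{\nabla f(x)}p+\frac92\|p-x\|_Q^2$ and $B=9\|Q\|$, and let $u^*$ minimize $\varphi+h$.

From any point $p_0$, $t$ steps of FISTA give objective error at most $2B\|p_0-u^*\|^2/(t+1)^2$ \cite[Theorem 4.4]{fista}. The objective is $(B/\chi)$-strongly convex, so $\lceil4\sqrt\chi\rceil$ steps halve the distance to $u^*$. Starting at $x$ and restarting, we obtain in $O(\sqrt\chi\log(2\chi))$ steps a point $p$ with $\|p-u^*\|\le\|x-u^*\|/(36\chi)$.

Set $u=\Prox_{1/B,h}(p-\nabla\varphi(p)/B)$ and $s=B(p-u)-\nabla\varphi(p)\in\partial h(u)$. The map $p\mapsto u$ is nonexpansive and fixes $u^*$. Hence $\|p-u\|\le2\|p-u^*\|$ and $\|x-u\|\ge\frac12\|x-u^*\|$. It follows that
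\[
\|G-9Q(x-u)\|=\|(BI-9Q)(p-u)\|\le2B\|p-u^*\|\le\lambda_{\min}(Q)\|x-u\|,
\]
which implies (\ref{inexact}).\qed

\section{Proof of Lemma \ref{potential}}
We use three facts about a real random variable $X$ with a log-concave density, mean $0$ and variance $1$ \cite[Lemmas 5.4, 5.5 and 5.7]{lv}:
\begin{equation}\label{lc}
\Pr(X\ge0)\ge1/e,\qquad\text{its density is at most }1,\qquad\Pr(|X|>t)\le e^{1-t}.
\end{equation}
Both updates of $\pi$ preserve log-concavity, and linear images of log-concave distributions are log-concave. Multiplying $\pi$ by $e^{-\varphi}$ and normalizing changes $\KL(q\|\pi)$ by exactly
\begin{equation}\label{kl}
\E_q\varphi+\log\E_\pi e^{-\varphi}.
\end{equation}

\paragraph{Initial value.} We have $\|x^*\|^2\le T$, $S_\infty\preceq I$ and $\det S_\infty\ge2^{-6T}$. Thus initially
\[
\Psi=\tfrac12\big(\|x^*\|^2+\tr S_\infty-d-\log\det S_\infty\big)\le\tfrac12(T+6T\log2)\le3T.
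\]
A dilation changes none of $j,y,\pi$, so it leaves $\Psi$ unchanged.

\paragraph{Two inequalities.} Consider any other iteration, and write $\delta(p)=P(p)-P(x^*)$. The definition of $x$ gives $A_j(x-y)=\alpha(z-x)$. Applying (\ref{key}) at $y$ and at $x^*$, we get
\begin{align}
A_j\delta(u)&\le A_j\delta(y)-\ell(x)-A_j\gamma,\label{i1}\\
0\le\alpha\delta(u)&\le\ell(x)-\ell(x^*)-\alpha\gamma.\label{i2}
\end{align}
For $j=0$ we have $x=z$, and (\ref{i1}) reads $0\le0$. Let $\sigma^2=\alpha^2G^\top\Sigma G$ be the variance of $\ell$ under $\pi$. By (\ref{moments}), $|\E_\pi\ell|\le\sigma/40$. Also by (\ref{moments}), $\sigma\le1/2$ at an advance and $\sigma>1/4$ at a cut.

\paragraph{Advance.} Adding (\ref{i1}) and (\ref{i2}) gives $A_{j+1}\delta(u)\le A_j\delta(y)-\ell(x^*)$. Since $\E_q\ell=\ell(x^*)$, formula (\ref{kl}) shows that $\Psi$ increases by at most $\log\E_\pi e^{-\ell}$. By (\ref{lc}),
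\[
\E_\pi e^{|\ell-\E_\pi\ell|}\le1+\int_0^\infty e^te^{1-2t}\,dt=1+e.
\]
The increase is therefore at most $\frac1{80}+\log(1+e)<2$.

\paragraph{Descent.} By (\ref{i1}), $\Psi$ decreases by at least $\ell(x)+A_j\gamma\ge1/100$.

\paragraph{Cut.} We bound the two terms of (\ref{kl}) for $\varphi=(100\ell-1)_+$. By (\ref{lc}),
\[
\Pr{}_\pi\big(\ell\ge\tfrac1{50}\big)\ge\Pr{}_\pi\big(\ell\ge\tfrac\sigma{12}\big)\ge\tfrac1e-\tfrac1{12}-\tfrac1{40}\ge\tfrac14.
\]
On this event $\varphi\ge1$. Hence $\log\E_\pi e^{-\varphi}\le-\frac14(1-e^{-1})\le-0.15$.

For the other term, put $\omega^2=\alpha^2G^\top SG$. Since $\alpha\le2(j+1)/10^5$, we have $A_{j+1}/\alpha^2\ge25000$, and so $A_{j+1}\gamma\ge1000\,\omega^2$. The descent test has failed, so (\ref{i2}) gives
\[
\ell(x^*)\le\ell(x)-\alpha\gamma<\tfrac1{100}-A_{j+1}\gamma\le\tfrac1{100}-1000\,\omega^2.
\]
Thus, under $q$, the variable $Y=\ell-\frac1{100}$ is Gaussian with mean at most $-1000\,\omega^2$. Its variance is at most $\omega^2$, because $S_\infty\preceq S$. Consequently $\E_qe^{2000Y}\le1$. Using $Y_+\le e^{2000Y}/2000$, we obtain $\E_q\varphi=100\,\E_qY_+\le0.05$. So a cut decreases $\Psi$ by at least $0.1$.\qed

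\section{Proof of Theorem \ref{main} and Corollary \ref{cor}}
There are at most $T$ advances, so Lemma~\ref{potential} gives $\Psi\le5T$ throughout. Since $\Psi\ge0$, there are at most $500T$ descents and cuts. Including the dilations, the method stops within $507T$ iterations of two rounds each. At the end,
\[
P(y)-P(x^*)\le5T/A_T=5\cdot10^5/T.
\]
Undoing (\ref{scale}) multiplies this by $\lambda R^2/T$. The number of proximal evaluations follows from Lemma~\ref{metric}(c). This proves the theorem.

For part (a) of the corollary, take any integer $N\ge N_H(\varepsilon/R^2)$. Set $\lambda=\varepsilon N^2/R^2$, $T=708N$ and $\Lambda=\infty$. Then (\ref{param}) holds, and the error is at most $\varepsilon$. If $N_H$ is unknown, try $N=1,2,4,\dots$, stop each run after $507T$ iterations, and keep the point with the smallest value of $P$. The costs form a geometric series.

For (b), take $\lambda=L/T$ and $\Lambda=T$. Then $\sum_i\log_+(\lambda_i/\lambda)\le\tr H/\lambda\le T$.

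For (c), strong convexity allows $R^2=2\Delta/\mu$. With the parameters of (b) and $T=\lceil126\kappa^{1/3}\rceil$, the error is at most $10^6\kappa\Delta/T^3\le\Delta/2$. This run uses $O(T^{3/2}\log T)$ proximal evaluations. Repeat it $\lceil\log_2(1/\varepsilon)\rceil$ times, starting from the last output and halving $\Delta$ each time.\qed

\section{Proof of Theorem \ref{lowerH}}
We combine the nested boxes of \cite{ny} with smoothing of a resisting oracle \cite{gn}. Each coordinate takes part in a number of phases that depends on its eigenvalue.

Count the output as a query, and let $N$ bound the total number of queries. Suppose $N_H(\varepsilon/R^2)>14N$. Work in an eigenbasis of $H$, and put $r_i=R\sqrt{\lambda_i}$ and $r=14N\sqrt\varepsilon$. By (\ref{NH}), $\sum_i\log_+(r_i/r)>7N$. For $k\ge0$ define
\[
I_k=\{i\le\min\{N,d\}:r_i\ge16^kr\},\qquad b_k=\frac{16^kr}{\sqrt N},\qquad g_k=\frac{b_k}{64N}.
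\]
Either $|I_0|=N$, or $I_0$ contains every $i$ with $r_i\ge r$. In the second case $\sum_k|I_k|\ge7N/\log16$. So in both cases $\sum_k|I_k|\ge N$. By adding dummy queries, we may assume there are exactly $\sum_k|I_k|$ queries.

We build a convex function $F$ as a maximum of terms, and set
\[
f(x)=\min_p\big\{F(p)+\tfrac12\|p-H^{1/2}x\|^2\big\}.
\]
A Moreau envelope is convex and $1$-smooth, so $f$ satisfies Assumption~\ref{a1}. The value and gradient of $f$ at $x$ are determined by the minimizer $p$ and by $F(p)$.

\paragraph{The adversary.} There is one phase for each nonempty $I_k$, in decreasing order of $k$. Phase $k$ has a center $c$ and a level $v=v_k$, both zero in the first phase. Write $b=b_k$ and $g=g_k$. At the start of the phase, add to $F$ the term
\begin{equation}\label{wall}
v+g\big(\|p-c\|_\infty-b\big).
\end{equation}
The phase answers $|I_k|$ queries. Let $x$ be its $t$-th query, let $\xi=H^{1/2}x$, and let $J\subseteq I_k$ be the coordinates not yet used in this phase. Put
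\[
U(p)=\max\big\{F(p),\ v+g\big(\|(p-c)_J\|_\infty-4gt\big)\big\},\qquad\tilde p=\Prox_{1,U}(\xi).
\]
Choose $i\in J$ and $s_i=\pm1$ with $s_i(\tilde p-c)_i=\|(\tilde p-c)_J\|_\infty$, and mark $i$ as used. Add the term $v+g(s_i(p-c)_i-4gt)$ to $F$. Answer the query using the new $F$ and $\hat p=\Prox_{1,F}(\xi)$.

At the end of the phase, move the center to $c-\frac b2\sum_{i\in I_k}s_ie_i$ and lower the level by $gb/4$. After phase $0$, call the center $c^*$ and add the constant term $v^*=v_0-g_0b_0/2$.

\paragraph{Consistency.} It suffices to show that no later term exceeds $F(\hat p)$ at $\hat p$. The vector $\xi-\tilde p\in\partial U(\tilde p)$ is a convex combination of subgradients of the active branches of $U$. A subgradient of the second branch has norm at most $g$. Replacing it by $gs_ie_i$ gives a subgradient of the new $F$ at $\tilde p$, because the new term equals that branch at $\tilde p$. Hence $\tilde p=\Prox_{1,F}(\xi')$ for some $\xi'$ with $\|\xi'-\xi\|\le2g$. By nonexpansiveness, $\|\hat p-\tilde p\|\le2g$. It follows that
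\begin{equation}\label{dom}
F(\hat p)\ge v+g\big(\|(\hat p-c)_J\|_\infty-4g(t+1)\big)\ge v-gb/8,
\end{equation}
where we used $t+1\le2N$. The first inequality handles the later terms of the same phase.

In the maximum norm, the center moves by $b/2$ at the end of this phase, and by at most $b/30$ in all later phases together. Put $\rho=\|\hat p-c\|_\infty$. At $\hat p$, every term of a later phase is at most
\[
v-\frac{gb}4+\frac g{16}(\rho+b)\le\max\Big\{v-\frac{gb}8,\ v+g(\rho-b)\Big\}\le F(\hat p),
\]
by (\ref{wall}) and (\ref{dom}). Finally, (\ref{dom}) and the decrease of the levels give
\begin{equation}\label{gap}
F(\hat p)\ge v_0-g_0b_0/8=v^*+\tfrac38g_0b_0,
\end{equation}
which handles the constant term.

\paragraph{The error.} At $c^*$, the terms of phase $0$ are at most $v^*$. For $k\ge1$, the terms of phase $k$ are at most $v_k-(\frac12-\frac1{30})g_kb_k$. The products $g_kb_k$ shrink by a factor $256$ per phase, so $v^*\ge v_k-\frac13g_kb_k$. Hence $F(c^*)=v^*=\min F$.

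The vector $c^*$ is supported on $I_0$, and $|c_i^*|\le\frac12\sum_{k:\,i\in I_k}b_k\le r_i/\sqrt N$. So $c^*=H^{1/2}x^*$ for some $x^*$ with $\|x^*\|\le R$, and $f(x^*)=v^*=\min f$. By (\ref{gap}), every query, including the output, has error at least
\[
\tfrac38g_0b_0=\frac{3r^2}{512N^2}=\frac{588}{512}\,\varepsilon>\varepsilon.
\]
This contradiction proves $N\ge N_H(\varepsilon/R^2)/14$.\qed

\section{Proof of Theorem \ref{lowerK}}
We use a randomly rotated chain with a flat region, as in \cite{ws}. Each link of the chain is one sample.

\paragraph{The instance.} Let $\theta_1,\dots,\theta_N\in\mathbb R^d$ be a uniformly random orthonormal system. Put $\xi_0=1$ and $\xi_t=\ip{\theta_t}x$. Let $\psi$ be the smoothed hinge with $\psi(0)=0$ and
\[
\psi'(s)=\min\Big\{\Big(s-\frac1{2N}\Big)_+,\ \frac1{4N}\Big\}.
\]
For $1\le t\le N$, link $t$ is the sample $\frac L2\psi(\xi_{t-1}-\xi_t)$. It is an $L$-smooth linear prediction loss. In both parts we will have
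\[
f=\frac L{2M}\sum_{t=1}^N\psi(\xi_{t-1}-\xi_t)\qquad\text{for some $M$ with }64N^2M\le\kappa.
\]
Put $E=L/(64NM)$. Then $P(0)\le8E$, and $0\le P(x^*)\le P(\sum_t\theta_t)=\mu N/2\le E/2$. If $\xi_N\le1/4$, Jensen's inequality gives $f(x)\ge\frac{LN}{2M}\psi(\frac3{4N})=E$. Such a point has error at least $E/2\ge(P(0)-P(x^*))/16$. A successful output must therefore have $\xi_N>1/4$.

\paragraph{A simulated oracle.} The simulation has a counter $m$, initially $0$. It answers as if all links $t\ge m+2$ were zero. Whenever an answer involves link $m+1$, the counter is increased before the method chooses further queries. So, given the method's coins and the assignment of links to workers, a point chosen at counter value $m$ depends only on $\theta_1,\dots,\theta_m$.

Given these vectors, each $\theta_t$ with $t>m$ is uniform on the unit sphere of their orthogonal complement. For a point of norm at most $B$, Chebyshev's inequality gives
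\[
\Pr\Big(|\xi_t|\ge\frac1{4N}\Big)\le\frac{16N^2B^2}{d-N}.
\]
The method is bounded, so we can take $d$ large and apply a union bound. With probability at least $3/4$, every query and the output satisfy $|\xi_t|<1/(4N)$ for all $t$ above the current counter. On this event the omitted links vanish near each query, so the simulated and true runs coincide. On the same event, the method fails unless the counter reaches $N$.

\paragraph{(a)} Let $N=M=\lfloor\kappa^{1/3}/4\rfloor$, which we may assume is positive. Give every worker all $N$ links. The counter increases once per round. With fewer than $N$ rounds, the method therefore succeeds with probability at most $1/4$.

\paragraph{(b)} Let $N=\lfloor\frac1{16}\min\{\sqrt{\kappa/K},\kappa^{1/3}\}\rfloor$, so that $N\ge16$. Split the links into consecutive blocks of length $\lceil K/2\rceil$, the last possibly shorter. Assign each block to the workers by an independent, uniformly random injection. Each worker has $\lceil2N/K\rceil$ sample positions. A link is stored at the position given by its block, and unused positions hold the zero function. Then $M=K\lceil2N/K\rceil\le2N+K$, and $64N^2M\le\kappa/32+\kappa/4\le\kappa$.

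The counter increases when the method queries the owner of link $m+1$. Condition on the history at the moment the counter becomes $m$. That owner is then uniform among at least $K/2$ workers, and replies from other workers reveal only that they are not the owner. So the next increase takes more than $K/4$ messages with conditional probability at least $1/2$.

The number of messages needed to reach $N$ therefore stochastically dominates $\frac K4Z$, where $Z$ is binomial with parameters $N$ and $1/2$. Chebyshev's inequality gives $\Pr(Z\le N/4)\le4/N\le1/4$. A method using at most $KN/16$ messages thus succeeds with probability at most $1/2$.

In both parts, averaging over the random construction gives a fixed instance on which the success probability is below $2/3$.\qed

\end{document}
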